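# A short proof of identification and multiple robustness for causal mediation across principal strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Li (2025) identified natural mediation effects within principal strata and proposed an estimator built from four working models. Their main theorem says that this estimator is consistent and asymptotically normal when any one model is wrong, and efficient when none is. We give a short, self-contained proof under the same conditions. The estimating function is written as three weighted residuals whose conditional means telescope, which gives its bias exactly as a sum of three products. This one identity yields the efficient influence function, all four robustness properties and local efficiency. Under explicit boundedness conditions, it also yields the rate conditions for the cross-fitted estimator. The identification formula receives a short direct proof as well.

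## 1 Introduction

### 1.1 Background and motivation

A treatment $Z$ may trigger a binary event $D$ before a mediator $M$ and an outcome $Y$ are measured. The two potential values of $D$ divide the population into principal strata (Frangakis and Rubin, 2002). Within each stratum, one can ask how much of the treatment effect passes through $M$.

**Example 1.** (Noncompliance) Let $Z$ be the assigned treatment and $D$ the treatment taken. Mediation analysis among compliers needs their mean outcome under treatment, with the mediator held at its control value. The outcome regression comes from units with $(Z,D)=(1,1)$, and the mediator distribution from units with $(Z,D)=(0,0)$. The covariate distribution is that of the compliers, who cannot be picked out in the data.

Cheng and Li (2025) estimate such means using working models for $Z$, $D$, $M$ and $Y$. Their main result, Theorem 4, establishes quadruple robustness and local efficiency. It rests on an identification formula (their Theorem 1) and an efficient influence function (their Theorem 3). We prove all three from the beginning, together with their Theorems 2 and 5, and we keep their numbering.

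### 1.2 Prior work and our contribution

The original proofs, which are the only ones we know, use a separate calculation for each result. The influence function comes from six score calculations and a quotient rule. Robustness is checked in four scenarios, each with its own four-term decomposition. The cross-fitted estimator needs a further expansion with nine remainder terms. One could shorten the first calculation by combining the influence functions of Tchetgen Tchetgen and Shpitser (2012) and Jiang et al. (2022) through a product rule. That route imports two derivations and leaves the other two calculations to be done.

We replace all three calculations by Lemma 1, whose proof is a three-term telescoping sum. No score is decomposed and no scenario is treated separately. No influence function or robustness result is taken from the literature. The theorems are due to Cheng and Li, and the contribution here is the proof. Section 3 credits the ideas it borrows, and the Supplementary Material contains all proofs.

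## 2 Notation, causal estimands and identification

The data are $n$ independent copies of $O=(X,Z,D,M,Y)\sim P$, where $X$ collects baseline covariates and $Z,D\in\{0,1\}$. We write $P_n$ for the sample average and $\|\cdot\|$ for the $L_2(P)$ norm. Call $A=(Z,D)$ the *cell* of a unit. For a cell $c=(j,d)$, let $M_c$ and $Y_{cm}$ be the potential mediator and outcome. Let $D_j$ be the potential event and $U=(D_1,D_0)$ the principal stratum. As usual, $M_j=M_{jD_j}$ and $Y_{jm}=Y_{jD_jm}$.

Fix $z,z'\in\{0,1\}$ and a stratum $u=d_1d_0$. They determine two cells, possibly equal,
$$a=(z,d_z),\qquad b=(z',d_{z'}).$$
The estimand is
$$\theta=E[Y_{zM_{z'}}\mid U=u]=E[Y_{aM_b}\mid U=u].$$
For $c=(j,d)$, define the observed-data functions
$$\pi_j=P(Z=j\mid X),\qquad p_c=P(D=d\mid Z=j,X),\qquad q_c=\pi_jp_c .$$
Let $r_c(m,X)$ be the density of $M$ given $A=c$ and $X$, with respect to a measure $dm$. Put
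$$\mu(m,X)=E[Y\mid A=a,M=m,X],\qquad \eta(X)=\int\mu\, r_b\,dm .$$
Outside integrals, functions of $m$ are evaluated at $M$. The following are the assumptions of Cheng and Li, each imposed for all values of its indices.

**Assumption 1.** (Consistency) $D=D_Z$, $M=M_A$ and $Y=Y_{AM}$.

**Assumption 2.** (Treatment ignorability) $(D_i,M_{jd},Y_{kdm})\perp Z\mid X$.

**Assumption 3.** (Monotonicity) Either (a) $D_1\ge D_0$, or (b) $D_0=0$.

**Assumption 4.** (Principal ignorability) $(M_{jd},Y_{kdm})\perp U\mid X$.

**Assumption 5.** (Mediator ignorability) $M_c\perp Y_{c'm}\mid Z,U,X$.

**Assumption 6.** (Positivity) $\pi_j>0$, and $p_c,r_c>0$ for $c\ne(0,1)$. In case (a), also $p_{01},r_{01}>0$ and $E[p_{11}-p_{01}]>0$.

The stratum $u$ ranges over $\{10,00,11\}$ in case (a) and over $\{10,00\}$ in case (b), where $p_{01}=0$. We take the relevant means to converge absolutely. That is, the potential outcomes are integrable and $E[N]<\infty$, where
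$$\nu(m,X)=E[\,|Y|\mid A=a,M=m,X],\qquad N(X)=\int\nu\, r_b\,dm.$$

**Remark 1.** For a discrete mediator, Assumption 5 gives the substitution rule
$$E[Y_{aM_c}\mid M_c,Z,U,X]=g(M_c,Z,U,X),\quad\text{where } g(m,Z,U,X)=E[Y_{am}\mid Z,U,X]. \tag{1}$$
For a continuous mediator, we read Assumption 5 as including (1) with $g$ jointly measurable, as the original proof does. Some such reading is unavoidable. If $M_{00}$ is continuous and $M_{11}\ne M_{00}$ almost surely, then adding $\mathbb I(m=M_{00})$ to $Y_{11m}$ changes neither the data nor any independence at a fixed $m$. Yet it raises the mean in Example 1 by one.

Under monotonicity, the indicators of the strata $10$, $00$ and $11$ are $D_1-D_0$, $1-D_1$ and $D_0$. Thus
$$\mathbb I(U=u)=\sum_{j,d}\lambda_{jd}\,\mathbb I(D_j=d). \tag{2}$$
The nonzero coefficients are $\lambda_{11}=1$ and $\lambda_{01}=-1$ for $u=10$; $\lambda_{10}=1$ for $u=00$; and $\lambda_{01}=1$ for $u=11$. Define
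$$e(X)=\sum_{j,d}\lambda_{jd}\,p_{jd},\qquad \bar e=E[e(X)]>0 .$$

**Theorem 1.** (Identification) *Under Assumptions 1–6, $P(U=u\mid X)=e(X)$ and $\theta=E[e\eta]/\bar e$.*

From here on, Assumptions 1–6 are in force, and $\theta$ is regarded as this functional of $P$.

## 3 Connections to sequential weighting and the mixed bias property

Writing a bias as a sum of products of a weight error and a regression error is an established idea. See Rotnitzky et al. (2017, 2021) and, for nested regressions, Chernozhukov et al. (2022b). The closest uses in mediation analysis are Liu et al. (2024) and Kawato (2025), who treat effects in the whole population. Relation (s1) below is a version of the balancing identities used by Kawato.

The step specific to the present problem is the choice of the first weight. In population-level formulas, the outermost regression enters with weight one. We give it instead the augmented principal score of Jiang et al. (2022), whose conditional mean is $e(X)$ (see also Zhang et al., 2026). This choice absorbs both the latent stratum and the denominator $\bar e$ into a single telescoping sum.

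Four other ideas are borrowed, though each is proved here in the form needed:

- Under monotonicity, independence from $D_1$ and from $D_0$ gives independence from $U$ (Forastiere et al., 2018).
- The last part of the identification proof is the usual argument for the mediation formula (Imai et al., 2010).
- An expansion with a second-order remainder determines the influence function (for example, Kennedy et al., 2023).
- Robustness forces nuisance derivatives to vanish (for example, Chernozhukov et al., 2022a).

## 4 Estimation of natural mediation effects

### 4.1 Nuisance functions and three weights

Let $h=(\pi,p,r,\mu)$ denote the four nuisance components, and define
$$W_1=\sum_{j,d}\lambda_{jd}\Big[p_{jd}+\frac{\mathbb I(Z=j)}{\pi_j}\{\mathbb I(D=d)-p_{jd}\}\Big],$$
$$W_2=\frac{e\,\mathbb I(A=b)}{q_b},\qquad W_3=\frac{e\,\mathbb I(A=a)}{q_a}\,\frac{r_b}{r_a}.$$
For a real number $\vartheta$, set
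$$S(h,\vartheta)=W_1(\eta-\vartheta)+W_2(\mu-\eta)+W_3(Y-\mu). \tag{3}$$
The two functions used by Cheng and Li are $\psi=S(h,0)$ and $\delta=W_1$, so $S(h,\vartheta)=\psi-\vartheta\delta$.

### 4.2 Moment representations and an exact bias identity

**Theorem 2.** *Let $W_0=\sum_{j,d}\lambda_{jd}\mathbb I(Z=j,D=d)/\pi_j$. Then*
$$\bar e\,\theta=E[W_3Y]=E[W_0\eta]=E[W_2\mu]=E[e\eta].$$

Now let $\tilde h$ be a possibly incorrect value of $h$, with positive denominators in the weights. A tilde marks any quantity computed from $\tilde h$; in particular, $\tilde\eta=\int\tilde\mu\tilde r_b\,dm$. Call $\tilde h$ *admissible* if $\int|\tilde\mu|(r_b+\tilde r_b)\,dm$ and $E[\,|\tilde\psi|\mid X]$ are almost surely finite.

**Lemma 1.** *For every admissible $\tilde h$ and every $\vartheta$,*
$$E[\tilde\delta\mid X]=e+B,\qquad E[S(\tilde h,\vartheta)\mid X]=e(\eta-\vartheta)+R_1+R_2+R_3,$$
*where $B=\sum_{j,d}\lambda_{jd}(\pi_j/\tilde\pi_j-1)(p_{jd}-\tilde p_{jd})$ and*
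$$\begin{aligned}
R_1&=B\,(\tilde\eta-\vartheta),\\
R_2&=\Big(\tilde e\,\frac{q_b}{\tilde q_b}-e\Big)\int\tilde\mu\,(r_b-\tilde r_b)\,dm,\\
R_3&=\int\Big(\tilde e\,\tilde r_b\,\frac{q_ar_a}{\tilde q_a\tilde r_a}-e\,r_b\Big)(\mu-\tilde\mu)\,dm .
\end{aligned}$$
*These identities hold for any observed-data law with positive denominators and $N<\infty$. They do not require $e\ge0$.*

In the order $\pi,p,r,\mu$, each remainder multiplies the error in one component by an error in the earlier components:

| Term | Vanishes if these are all correct | Also vanishes if this is correct |
|---|---|---|
| $B$ and $R_1$ | $\pi$ | $p$ |
| $R_2$ | $\pi,p$ | $r$ |
| $R_3$ | $\pi,p,r$ | $\mu$ |

A single wrong component cannot spoil both entries of a row. This is the whole reason for quadruple robustness.

### 4.3 From the bias identity to the multiply robust estimator

**Theorem 3.** *Suppose that $\mathcal D=(\psi-\theta\delta)/\bar e$ is square integrable. Then $\mathcal D$ is the efficient influence function of $\theta$ in the nonparametric model, and the efficiency bound is $E[\mathcal D^2]$.*

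Let $h(\tau)$ consist of four parametric working models, where $\tau$ stacks their four parameter vectors. Let $\hat\tau$ be an estimator with probability limit $\tau^*$. A working model is *correct* if its component of $h(\tau^*)$ is the true one. The multiply robust estimator is
$$\hat\theta^{\rm mr}=P_n\psi(\hat\tau)\big/P_n\delta(\hat\tau).$$
We need only the following part of the regularity conditions in the original proof.

- **(C1)** $\hat\tau-\tau^*=P_n\phi+o_p(n^{-1/2})$, where $\phi$ has mean zero and finite variance.
- **(C2)** On a convex open neighborhood $\Xi$ of $\tau^*$, the functions $\psi(\tau)$ and $\delta(\tau)$ are differentiable in $\tau$. Together with their gradients, they form a Glivenko–Cantelli class.
- **(C3)** $\psi(\tau^*)$ and $\delta(\tau^*)$ are square integrable.

**Theorem 4.** (Main theorem) *Assume (C1)–(C3). If at least three of the four working models are correct, then $\hat\theta^{\rm mr}$ is consistent and*
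$$\sqrt n\,(\hat\theta^{\rm mr}-\theta)\xrightarrow{d}\mathcal N(0,V_{\rm mr})\quad\text{with } V_{\rm mr}<\infty .$$
*If all four are correct, then $V_{\rm mr}=E[\mathcal D^2]$.*

### 4.4 Nonparametric efficient estimation

Split the sample at random into a fixed number of folds of nearly equal size. On each fold, evaluate $\psi$ and $\delta$ at an estimate $\hat h$ trained on the other folds (Chernozhukov et al., 2018). Put $\hat\theta^{\rm np}=P_n\hat\psi/P_n\hat\delta$.

- **(C4)** For a constant $K$, the functions $\pi_j,p_a,p_b,r_a,r_b$ and their estimates lie in $[1/K,K]$. Also $|\mu|$, $|\hat\mu|$ and $\operatorname{Var}(Y\mid A=a,M,X)$ are at most $K$.

**Theorem 5.** *Assume (C4). If three components of $\hat h$ are $L_2(P)$-consistent, then $\hat\theta^{\rm np}$ is consistent. If all four are, and the product of the $L_2(P)$ errors of any two distinct components is $o_p(n^{-1/2})$, then*
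$$\hat\theta^{\rm np}-\theta=P_n\mathcal D+o_p(n^{-1/2}).$$
*In that case $\hat\theta^{\rm np}$ is asymptotically normal and efficient.*

**Remark 2.** Condition (C4) is used only for Theorem 5. The original statement lists no such condition, but its proof treats supremum norms of products of these nuisance functions and their reciprocals as bounded. Some restriction is necessary. With $\pi,p,r$ known and $\hat\mu=\mu+n$, the average of (3) changes by $nP_n(W_1-W_3)$, which is in general of order $\sqrt n$.

## 5 Discussion

Lemma 1 is used in three ways. Varying the true law with the nuisance value held fixed gives the influence function. Varying one nuisance component gives robustness and local efficiency. Varying all four gives the rate conditions.

The principal natural direct and indirect effects are differences of $\theta$ across choices of $(z,z')$. The proofs below give asymptotically linear expansions, so Theorems 3–5 pass to these effects by subtraction. We do not revisit the sensitivity analyses of Cheng and Li.

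---

# Supplementary Material

## A Proofs and technical details

### A.1 The identification formula (Theorem 1)

***Proof of Theorem 1.*** Assumptions 1 and 2 give $P(D_j=d\mid X)=p_{jd}$, so (2) gives $P(U=u\mid X)=e$.

Let $V$ be any one of the variables $M_c$ or $Y_{cm}$, and let $f$ be bounded. By Assumption 2, $E[f(V)\mathbb I(D_j=d)\mid Z,X]$ does not depend on $Z$. By (2), the same is true with any stratum indicator in place of $\mathbb I(D_j=d)$. Hence $(V,U)\perp Z\mid X$. Assumption 4 then gives
$$V\perp(Z,U)\mid X.$$

In particular, the function $g$ in (1) depends only on $(m,X)$. Since $A=(Z,D_Z)$ is a function of $(Z,U)$, the density of $M_b$ given $(Z,U,X)$ equals its density given $A=b$ and $X$, which is $r_b$.

Now use (1) twice. On $\{A=a\}$ we have $M=M_a$ and $Y=Y_{aM_a}$, so (1) with $c=a$ gives $g=\mu$. This holds for almost every $m$ because $r_a>0$. Then (1) with $c=b$ gives
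$$E[Y_{aM_b}\mid Z,U,X]=\int\mu\,r_b\,dm=\eta .$$
Multiplying by $\mathbb I(U=u)$ and taking expectations yields $\bar e\,\theta=E[e\eta]$. ∎

### A.2 The moment representations and the bias identity (Theorem 2 and Lemma 1)

Given $X$, cell $c$ has probability $q_c$, and within it $M$ has density $r_c$. For any $f(m,X)$ with $\int|f|r_b\,dm<\infty$, the definitions of the weights therefore give
$$\begin{gathered}
E[W_0\mid X]=E[W_1\mid X]=e,\\
E[W_2f\mid X]=E[W_3f\mid X]=e\int f\,r_b\,dm,\\
E[W_3Y\mid X]=E[W_3\mu\mid X]=e\eta .
\end{gathered}\tag{s1}$$

***Proof of Theorem 2.*** By (s1), each of the four variables has conditional mean $e\eta$ given $X$. ∎

***Proof of Lemma 1.*** The first identity follows from
$$E[\tilde W_1\mid X]=\sum_{j,d}\lambda_{jd}\Big\{\tilde p_{jd}+\frac{\pi_j}{\tilde\pi_j}(p_{jd}-\tilde p_{jd})\Big\}=e+B .$$
For the second, write $S(\tilde h,\vartheta)=\sum_{k=1}^3\tilde W_k\Delta_k$, where
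$$\Delta_1=\tilde\eta-\vartheta,\qquad\Delta_2=\tilde\mu-\tilde\eta,\qquad\Delta_3=Y-\tilde\mu .$$
With the true weights in place of $\tilde W_k$, (s1) makes the sum telescope:
$$\sum_{k=1}^3E[W_k\Delta_k\mid X]=e\Big\{(\tilde\eta-\vartheta)+\Big(\int\tilde\mu r_b\,dm-\tilde\eta\Big)+\Big(\eta-\int\tilde\mu r_b\,dm\Big)\Big\}=e(\eta-\vartheta).$$
It remains to see that $E[(\tilde W_k-W_k)\Delta_k\mid X]=R_k$.

- For $k=1$, $\Delta_1$ is a function of $X$, and the first identity applies.
- For $k=2$, the weight difference is $\mathbb I(A=b)$ times a function of $X$, and $E[\Delta_2\mid A=b,X]=\int\tilde\mu(r_b-\tilde r_b)\,dm$.
- For $k=3$, the weight difference is $\mathbb I(A=a)$ times a function of $(M,X)$, and $E[\Delta_3\mid A=a,M,X]=\mu-\tilde\mu$.

Admissibility and $N<\infty$ ensure that all these conditional means exist. ∎

### A.3 The efficient influence function (Theorem 3)

Consider the paths $dP_t=(1+ts)\,dP$, with $s$ bounded and of mean zero. Their scores $s$ are dense among mean-zero square-integrable functions. The efficient influence function is therefore the unique mean-zero square-integrable function whose inner product with every such $s$ is the derivative of $\theta(P_t)$ at zero (van der Vaart, 1998, Section 25.3).

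***Proof of Theorem 3.*** Write $S=S(h,\theta)$, and let a subscript $t$ refer to $P_t$. Lemma 1 with $\tilde h=h$ gives $E[S]=0$. Apply the lemma again with $P_t$ as the true law, $\tilde h=h$ and $\vartheta=\theta$:
$$t\,E[Ss]=E_t[S]=\bar e_t(\theta_t-\theta)+E_t[R_1+R_2+R_3]. \tag{s2}$$

Passing from $P$ to $P_t$ multiplies each conditional density by a ratio of two conditional means of $1+ts$. This ratio is $1+O(t)$ uniformly. So $\pi,p,q,r$ change by factors $1+O(t)$, while $e_t-e=O(t)$ and $\mu_t-\mu=O(t)\nu$. In particular, $h$ is admissible under $P_t$ for small $t$.

Each remainder contains two of these errors. Since $|e|\le1$ and $|\mu|\le\nu$, the formulas of Lemma 1 give
$$|R_1|\le Ct^2(N+|\theta|),\qquad |R_2|+|R_3|\le Ct^2N$$
for a constant $C$. Thus the last term of (s2) is $O(t^2)$. Dividing by $t$ and using $\bar e_t\to\bar e$, we obtain
$$\frac{\theta_t-\theta}{t}\longrightarrow \frac{E[Ss]}{\bar e}=E[\mathcal Ds]. \qquad ∎$$

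### A.4 The multiply robust estimator (Theorem 4)

***Proof of Theorem 4.*** Write $S(\tau)=S(h(\tau),\theta)$ and $F(\tau)=E[S(\tau)]$, so that
$$\hat\theta^{\rm mr}-\theta=P_nS(\hat\tau)\big/P_n\delta(\hat\tau).$$

*Robustness.* Let $\tau\in\Xi$ be such that at most one component of $\tilde h=h(\tau)$ is wrong. Then $\tilde h$ is admissible, because $\tilde\eta$ is defined, $\tilde\psi$ is integrable, and either $\tilde\mu=\mu$ or $\tilde r=r$. By the table after Lemma 1, $B=R_1=R_2=R_3=0$. Hence
$$F(\tau)=0\quad\text{and}\quad E[\delta(\tau)]=\bar e. \tag{s3}$$
In particular, (s3) holds at $\tau^*$.

*Asymptotic normality.* By (C2), $P_nS\to F$ and $P_n\nabla S\to E[\nabla S]$ uniformly on $\Xi$. When differentiable functions and their gradients converge uniformly, the limit is differentiable and has the limiting gradient. So $F$ is differentiable, with $\nabla F=E[\nabla S]$. On the event $\hat\tau\in\Xi$, the mean value theorem and (C1) give
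$$\big|(P_n-P)\{S(\hat\tau)-S(\tau^*)\}\big|\le\sup_{\Xi}\big|(P_n-P)\nabla S\big|\;|\hat\tau-\tau^*|=o_p(n^{-1/2}).$$
Since $F(\tau^*)=0$, it follows that
$$P_nS(\hat\tau)=P_nS(\tau^*)+F(\hat\tau)+o_p(n^{-1/2}).$$
Likewise, $E[\delta(\tau)]$ is differentiable and so continuous. Thus (C2) and (s3) give $P_n\delta(\hat\tau)\to\bar e$ in probability. Expanding $F$ at $\tau^*$ and using (C1),
$$\hat\theta^{\rm mr}-\theta=\bar e^{-1}P_n\big\{S(\tau^*)+\nabla F(\tau^*)^{\top}\phi\big\}+o_p(n^{-1/2}). \tag{s4}$$
The summand has mean zero and finite variance. Consistency and asymptotic normality follow from the central limit theorem.

*Efficiency.* Suppose that all four models are correct. Moving one coordinate of $\tau$ away from $\tau^*$ makes at most one component wrong. By (s3), $F$ vanishes along every coordinate line through $\tau^*$ in $\Xi$, so $\nabla F(\tau^*)=0$. Since $S(\tau^*)=\bar e\,\mathcal D$, (s4) gives $V_{\rm mr}=E[\mathcal D^2]$. ∎

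### A.5 The nonparametric efficient estimator (Theorem 5)

***Proof of Theorem 5.*** Fix a fold and condition on its training data. Write $\hat S=S(\hat h,\theta)$ and $S=S(h,\theta)$. Let $\epsilon_\pi,\epsilon_p,\epsilon_r,\epsilon_\mu$ be the $L_2(P)$ errors of the four components, each maximized over the indices that occur in (3). Put
$$\epsilon=\epsilon_\pi+\epsilon_p+\epsilon_r+\epsilon_\mu,\qquad 
\rho=\epsilon_\pi\epsilon_p+(\epsilon_\pi+\epsilon_p)\epsilon_r+(\epsilon_\pi+\epsilon_p+\epsilon_r)\epsilon_\mu .$$
Below, $C$ denotes constants that do not depend on $n$ or the training data.

By (C4), $\int dm\le K$, and every $f(m,X)$ satisfies
$$E\int f^2\,dm=E\Big[\frac{\mathbb I(A=a)f^2}{q_ar_a}\Big]\le C\|f\|^2 .$$
The products and ratios in (3) and Lemma 1 are Lipschitz on the ranges allowed by (C4). Applying the Cauchy–Schwarz inequality to $B,R_1,R_2,R_3$ gives
$$|E[\hat S]|+|E[\hat\delta]-\bar e|\le C\rho .$$
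The same bounds give $\|\hat\eta-\eta\|\le C\epsilon$ and $\|\hat W_k-W_k\|\le C\epsilon$. Because the conditional variance of $Y$ is bounded, they also give $\|\hat S-S\|\le C\epsilon$.

Let $P_{n,v}$ be the average over the fold, which is independent of the training data. By Chebyshev's inequality,
$$|P_{n,v}(\hat S-S)|+|P_{n,v}(\hat\delta-\delta)|=O_p(n^{-1/2}\epsilon+\rho). \tag{s5}$$
All four errors are bounded, and $\rho$ is the sum of their six pairwise products. So (s5) is $o_p(1)$ when three components are consistent, and $o_p(n^{-1/2})$ under the second hypothesis of the theorem.

Average over the finitely many folds. In both cases $P_n\hat\delta\to\bar e$ in probability. Moreover, $P_n\hat S-P_nS$ is $o_p(1)$ in the first case and $o_p(n^{-1/2})$ in the second. Both conclusions now follow from $\hat\theta^{\rm np}-\theta=P_n\hat S/P_n\hat\delta$ and $S=\bar e\,\mathcal D$. ∎
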